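# Complex matrix models with exactly determinantal eigenvalue correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $N\ge2$ we determine all determinantal eigenvalue laws of complex $N\times N$ matrices with a smooth positive density. Determinantal means that the joint eigenvalue density is a product of two determinants. We assume enough decay to differentiate the integral over the triangular part of the Schur decomposition. For single-trace actions only the Ginibre and spherical laws occur, up to harmonic terms. Hence no confining polynomial potential gives a determinantal law beyond the Gaussian plus harmonic class used by Akemann at weak non-Hermiticity. For general densities, the Coulomb gas with weight $\omega$ occurs if and only if the first $N$ Toda tau functions of $\omega$ are positive. As an application we add $\lambda|z|^4$ to Akemann's eigenvalue potential with non-Hermiticity parameter $\tau$. The resulting gas is the spectrum of such a matrix for every $N$ if $0\le\lambda(1-\tau^2)^2\le1/512$, and for no large $N$ if $\lambda(1-\tau^2)^2>1/2$.

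## 1 Introduction

Much of what is known about random matrices rests on the determinantal form of their eigenvalue correlations. For Hermitian matrices with unitary symmetry this form holds for every potential. Complex matrices behave differently. A unitary transformation only brings them to triangular form, and the entries above the diagonal must be integrated out before orthogonal polynomials can be used.

This difficulty shaped Akemann's study [1] of universality in the limit of weak non-Hermiticity introduced by Fyodorov, Khoruzhenko and Sommers [2]. He added powers of the matrix $J$ and of $J^\dagger$ to the Gaussian potential. He excluded mixed terms such as $\operatorname{tr}(JJ^\dagger)^k$ because they make the triangular integral non-Gaussian. The exclusion has a price: harmonic terms of degree above two are unbounded below, so the partition function needs a cut-off [3].

Universality at weak non-Hermiticity has since been proved for ensembles with trace constraints [4] and for Wigner matrices with smooth entry distributions [5]; see also [6]. For general potentials one usually passes to normal matrices, which have no triangular part [7]. The conflict between normalizability and a closed formula for the eigenvalues is pointed out in [4]. To our knowledge it has not been made into a theorem. A non-Gaussian triangular integral can still give a determinantal answer, as the spherical ensemble [8] and truncated unitary matrices [9] show.

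We therefore ask whether the restriction in [1] was necessary, and more generally which determinantal processes are spectra of complex matrices. We consider smooth, strictly positive densities with the decay specified in Section 2. Two classes of models have to be distinguished.

For single-trace actions the answer is rigid. If the eigenvalues are determinantal for one size $N\ge2$, their law is that of the Ginibre or spherical ensemble with harmonic terms added (Theorem 1). Confining polynomial potentials give only the first case. The only normalizable law among these is the elliptic Ginibre law, up to an affine map.

For general actions there are many more solutions. A Coulomb gas with weight $\omega$ is a spectrum exactly when $N$ explicit determinants of derivatives of $\omega$ are positive (Theorem 2). These determinants solve the two-dimensional Toda equation. We use it to show that radial polynomial terms with positive leading coefficient can be added to the eigenvalue potential of [1] whenever $\tau$ is close to $1$, uniformly in $N$. At fixed $\tau$, a large quartic term cannot be added (Theorem 3).

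The closest earlier results concern bi-unitarily invariant ensembles. There the eigenvalue law determines the matrix density [10], and its positivity for a radial Coulomb gas is governed by Pólya frequency functions [11]. We assume neither bi-unitary invariance nor radial symmetry, and the density is then far from unique. Our starting point is Harish-Chandra's limit formula for orbital integrals and his Fourier method [12]. The range of the orbital integral without a positivity constraint was described by Bouaziz [13]. Gaussian triangular integrals were related to the two-matrix model in [14]. Maximum principles for ratios of Toda variables are used for cyclic Higgs bundles [15].

Section 2 defines the models and reduces determinantal laws to Coulomb gases. Section 3 computes the eigenvalue density at coinciding points. This gives the classification of single-trace models in Section 4 and the general criterion in Section 5. Section 6 treats mixed terms, and Section 7 contains our conclusions.

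## 2 The model

The model of [1] has density $\exp[-N\operatorname{tr}V_\tau]$, where

$$V_\tau(J,J^\dagger)=\frac{1}{1-\tau^2}\Big(JJ^\dagger-\frac\tau2(J^2+J^{\dagger2})\Big)+\frac12\sum_{k=2}^d\frac{g_{2k}}{2k}(J^{2k}+J^{\dagger2k}),\qquad0\le\tau<1.\tag{2.1}$$

Weak non-Hermiticity is the limit $N\to\infty$ with $N(1-\tau^2)=\alpha^2$ fixed.

Throughout, $Z=\operatorname{diag}(z_1,\dots,z_N)$, the matrix $R$ is strictly upper triangular, and $U$ is unitary with normalized Haar measure $dU$. We write

$$\Delta(Z)=\det[z_j^{i-1}],\qquad\|J\|^2=\operatorname{tr}JJ^\dagger,\qquad m=\tfrac12N(N-1),\qquad\partial=\partial_z,\quad\bar\partial=\partial_{\bar z}.$$

For a function $f$ of a complex matrix put

$$\mathcal Sf(Z)=\int dU\int dR\;f\big(U(Z+R)U^\dagger\big).\tag{2.2}$$

The Schur integration formula [7, 10] states that $\mathcal Sf$ is symmetric and that $f(J)\,dJ$ induces the eigenvalue density

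$$C_N\,|\Delta(Z)|^2\,\mathcal Sf(Z),\qquad C_N>0.\tag{2.3}$$

Conjugation by $GL(N,\mathbb C)$ preserves both $dJ$ and the spectrum, so it leaves $\mathcal Sf$ unchanged. Any factor of $f$ that depends only on the spectrum passes through $\mathcal S$. In particular, the Dirac mass terms of [1] only contribute one-body factors, and we omit them.

We call $f$ *admissible* if it is smooth and the integrand of (2.2), as well as each of its derivatives in $Z,\bar Z$, is bounded by an integrable function of $R$, uniformly in $U$ and locally uniformly in $Z$. A *matrix weight* is a strictly positive admissible function. We do not require a finite total integral, so (2.1) is included. A matrix weight is normalizable exactly when (2.3) is.

Admissible functions can be cut off. Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, with compact support and equal to $1$ near $0$. By dominated convergence, $\mathcal S[f\,\chi(\epsilon\|J\|^2)]\to\mathcal Sf$ with all derivatives as $\epsilon\to0$.

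A self-adjoint noncommutative polynomial $V(J,J^\dagger)$ is called *confining* if

$$\operatorname{tr}V(Z+R)\ge\epsilon\|R\|^2-C(Z)\tag{2.4}$$

with $\epsilon>0$ and $C$ locally bounded. Then $e^{-s\operatorname{tr}V}$ is a matrix weight for every $s>0$. The potential (2.1) is confining, and remains so when positive multiples of $(JJ^\dagger)^k$ or $[J,J^\dagger]^2$ are added.

Two families of matrix weights have a known transform. For an entire function $G$ and constants $c,r>0$, $z_0\in\mathbb C$, $\kappa>N-1$, they are

$$f=e^{-c\operatorname{tr}JJ^\dagger-\operatorname{Re}\operatorname{tr}G(J)},\qquad\mathcal Sf=(\pi/c)^m\prod_je^{-c|z_j|^2-\operatorname{Re}G(z_j)},\tag{2.5}$$

$$f=\frac{e^{-\operatorname{Re}\operatorname{tr}G(J)}}{\det\big(r^2+(J-z_0)(J-z_0)^\dagger\big)^\kappa},\qquad\mathcal Sf\propto\prod_j\frac{e^{-\operatorname{Re}G(z_j)}}{(r^2+|z_j-z_0|^2)^{\kappa-N+1}}.\tag{2.6}$$

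The second formula follows by integrating $R$ one column at a time, as for the spherical ensemble [7, 8]. Admissibility holds because all derivatives of $\log\det(1+JJ^\dagger)$ are bounded.

We say that the eigenvalues are *determinantal* if

$$|\Delta(Z)|^2\,\mathcal Sf(Z)=\det[\phi_i(z_j)]\,\det[\psi_i(z_j)]\tag{2.7}$$

for some complex $C^1$ functions $\phi_1,\dots,\phi_N,\psi_1,\dots,\psi_N$. This is the usual biorthogonal form. The functions need not be polynomials or holomorphic, but we now show that this freedom gives nothing new.

Let $f$ be a matrix weight satisfying (2.7). Fix distinct $z_3,\dots,z_N$ and let $\Omega$ be their complement in $\mathbb C$. As a function of $z_1,z_2$, the first determinant has the form $a(z_1)b(z_2)-a(z_2)b(z_1)$. The second has the same form with functions $\tilde a,\tilde b$. Neither vanishes at distinct points of $\Omega$. Thus $a/b$ and $\tilde a/\tilde b$ are injective $C^1$ maps from $\Omega$ to the Riemann sphere. Letting $z_2\to z_1$ in (2.7) gives

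$$(a\,db-b\,da)(\tilde a\,d\tilde b-\tilde b\,d\tilde a)=\text{(a positive function)}\cdot dz\,d\bar z$$

as quadratic forms. So one factor is a nonzero multiple of $dz$ and the other is a nonzero multiple of $d\bar z$. Since $\Omega$ is connected, one map is holomorphic throughout and the other is antiholomorphic.

An injective meromorphic function on the plane minus a finite set is a Möbius map. The two determinants are therefore $z_2-z_1$ and $\bar z_2-\bar z_1$, each times a function of $z_1$ and a function of $z_2$. Hence the mixed derivatives of $\log\mathcal Sf$ in $z_1$ and $z_2$ vanish. By continuity and symmetry this holds everywhere and for all pairs of variables. The converse is immediate, and we obtain:

**Lemma 1.** *A matrix weight has determinantal eigenvalues if and only if $\mathcal Sf=\prod_j\omega(z_j)$ for a smooth $\omega>0$.*

We call $|\Delta(Z)|^2\prod_j\omega(z_j)$ the *Coulomb gas* with weight $\omega$.

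## 3 The eigenvalue density at coinciding points

Although (2.2) can rarely be evaluated, certain of its derivatives at coinciding eigenvalues can always be computed. The *antiholomorphic series* of a smooth function at a point is the part of its formal Taylor series that contains only the conjugate variables. Taking this series respects products.

Let $f$ be admissible and invariant under unitary conjugation. We want the antiholomorphic series of $\Delta(\partial)\mathcal Sf$ at $Z=z\mathbf 1$. After a translation and a cut-off we may take $z=0$ and $f$ in the Schwartz class.

Define Fourier transforms with the kernel $e^{-2\pi i\operatorname{Re}\operatorname{tr}JK}$, both for full and for diagonal matrices. Under this pairing, the annihilator of the strictly upper triangular matrices consists of the upper triangular ones. Hence $\mathcal S\hat f=\widehat{\mathcal Sf}$.

Let $p$ be a homogeneous symmetric polynomial with real coefficients. Its value $p(K)$ on the eigenvalues of $K$ is a polynomial in the entries of $K$. By (2.3),

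$$\int dK\;\overline{p(K)}\,\hat f(K)=C_N\int d\Lambda\;\overline{p(\Lambda)}\,|\Delta(\Lambda)|^2\,\widehat{\mathcal Sf}(\Lambda).\tag{3.1}$$

By Fourier inversion, the left side is a combination of purely antiholomorphic derivatives of $f$ at $0$, of order $\deg p$. The right side is a nonzero multiple of $p(\bar\partial)\Delta(\bar\partial)\Delta(\partial)\mathcal Sf(0)$.

The function $\Delta(\partial)\mathcal Sf$ is antisymmetric, and every antisymmetric polynomial is $\Delta$ times a symmetric one. So these numbers determine its antiholomorphic series. Up to degree $m+k$, that series therefore depends only on the antiholomorphic Taylor polynomial $g(\bar J)$ of $f$ of degree $k$.

The polynomial $g$ is invariant under unitary conjugation. As it involves $\bar J$ alone, it is invariant under all conjugations and depends only on the spectrum. To the given order we may replace $f$ by $g(\bar J)e^{-\|J\|^2}$. For this function $\mathcal Sf=\pi^mg(\bar Z)e^{-\|Z\|^2}$, and $\Delta(\partial)$ acts as multiplication by $(-1)^m\Delta(\bar Z)$. Since $k$ was arbitrary, we have proved:

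**Lemma 2.** *If $f$ is admissible and unitarily invariant, then*

$$\Delta(\partial)\,\mathcal Sf(Z)\qquad\text{and}\qquad(-\pi)^m\Delta(\bar Z)\,f(Z)\tag{3.2}$$

*have the same antiholomorphic series at every point $Z=z\mathbf 1$.*

The lowest term is Harish-Chandra's limit formula,

$$(-1)^m\Delta(\bar\partial)\Delta(\partial)\,\mathcal Sf(z\mathbf 1)=\pi^m\Big(\prod_{k=1}^Nk!\Big)f(z\mathbf 1).\tag{3.3}$$

We also need it for several clusters. Write $N=n_1+\dots+n_l$ and $Z_0=\zeta_1\mathbf 1_{n_1}\oplus\dots\oplus\zeta_l\mathbf 1_{n_l}$, where the $\zeta_a$ need not be distinct. Let $\Delta_a$ be the Vandermonde determinant of the $a$-th block, and put

$$\mathcal D=\prod_{a=1}^l(-1)^{n_a(n_a-1)/2}\,\Delta_a(\bar\partial)\Delta_a(\partial).$$

Let $B$ run over the strictly block upper triangular matrices. For a unitarily invariant test function $f$, the integral $\int dB\,f(J_1\oplus\dots\oplus J_l+B)$ is unitarily invariant in each block. Applying $\mathcal S$ in each block gives $\mathcal Sf$. Applying (3.3) in each block therefore yields

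$$\mathcal D\,\mathcal Sf(Z_0)=C\int dU\int dB\;f\big(U(Z_0+B)U^\dagger\big),\qquad C>0.\tag{3.4}$$

By averaging, (3.4) holds for all test functions. By a cut-off and monotone convergence it holds for all matrix weights, and both sides are then strictly positive.

For a product, expanding the Vandermonde determinants gives

$$\Big(\mathcal D\prod_j\omega(z_j)\Big)(Z_0)=\prod_an_a!\,T_{n_a}(\zeta_a),\qquad T_n=(-1)^{n(n-1)/2}\det\big[\partial^i\bar\partial^j\omega\big]_{i,j=0}^{n-1}.\tag{3.5}$$

Choose the block sizes $(n,1,\dots,1)$. We find that if $\mathcal Sf=\prod_j\omega(z_j)$ for a matrix weight $f$, then

$$T_n>0\ \text{ on }\mathbb C,\qquad n=1,\dots,N.\tag{3.6}$$

In particular $\log\omega$ is strictly superharmonic, because $T_2=-\omega^2\partial\bar\partial\log\omega$.

## 4 Classification of single-trace models

In this section we solve the identity of Lemma 2 for weights $e^{-\operatorname{tr}V(J,J^\dagger)}$. We use only their unitary invariance and their factorization on diagonal matrices,

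$$f(Z)=\prod_je^{-v(z_j)}.\tag{4.1}$$

Assume that $N\ge2$ and $\mathcal Sf=\prod_j\omega(z_j)$.

Say that a smooth real function $u$ has *level $n$* if, at every point, the antiholomorphic series of

$$P_i=e^u\,\partial^i\omega,\qquad i=0,\dots,n-1,$$

form a basis of the polynomials of degree less than $n$. In that case $\bar\partial^nP_i=0$ identically.

The function $v$ has level $N$. Indeed, let $p_i(a)$ be the series of $e^v\partial^i\omega$ at a point. Lemma 2 reads $\det[p_{i-1}(a_j)]=(-\pi)^m\det[a_j^{i-1}]$. This says that $p_0\wedge\dots\wedge p_{N-1}$ is a nonzero multiple of $1\wedge a\wedge\dots\wedge a^{N-1}$, so the two families have the same span.

Now let $u$ be any function of level $n\ge2$. We lower its level in three steps.

*First, $u$ is not harmonic.* We use the following fact:

$$\text{a positive polynomial in }z,\bar z\text{ with superharmonic logarithm is constant.}\tag{4.2}$$

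To see this, note that for a polynomial of degree $k$ the mean of the logarithm over $|z|=r$ is $k\log r+O(1)$, while superharmonicity makes this mean nonincreasing.

The function $P_0$ is real and $\bar\partial^nP_0=0$. So also $\partial^nP_0=0$, and $P_0$ is a positive polynomial. If $u$ were harmonic, $\log P_0$ would be strictly superharmonic by (3.6), contradicting (4.2).

*Second, we determine $\partial\bar\partial u$.* For $i\le n-2$ we have

$$(\partial u)P_i=\partial P_i-P_{i+1},$$

and $\bar\partial^n$ annihilates the right side. Fix a point. Let $\varphi(a)$ be the series of $\partial u$, and let $E$ be the span of the series of $P_0,\dots,P_{n-2}$. Both $E$ and $\varphi E$ consist of polynomials of degree less than $n$.

Hence $\varphi=A/B$ with coprime polynomials $A,B$. With $\delta=\max(\deg A,\deg B)$, each element of $E$ is $B$ times a polynomial of degree less than $n-\delta$. Since $\dim E=n-1$, we get $\delta\le1$. Thus $\varphi$ is a Möbius function or a constant, and $2\varphi'\varphi'''=3\varphi''^2$. For $\sigma=\partial\bar\partial u$ this means

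$$2\sigma\,\bar\partial^2\sigma=3(\bar\partial\sigma)^2.\tag{4.3}$$

On a component of the nonempty set $\{\sigma\ne0\}$ put $h=|\sigma|^{-1/2}$. Equation (4.3) says that $\bar\partial^2h=0$. As $h$ is real, it is a linear combination of $1,z,\bar z,|z|^2$. It thus stays finite at any boundary point of the component, where $\sigma$ would have to vanish. The component is therefore all of $\mathbb C$. Being positive on $\mathbb C$, $h$ is either constant or a multiple of $r^2+|z-z_0|^2$ with $r>0$.

*Third, $u-\log h$ has level $n-1$.* We now know that $\delta=1$ at every point. So $E$ is exactly $B$ times the polynomials of degree less than $n-1$. The derivative $\varphi'$ is a multiple of $B^{-2}$, and it is also the series of $\pm h^{-2}$. Hence $B$ is proportional to the series of $h$, which proves the claim.

The function $\partial\bar\partial(u-\log h)$ is again a constant multiple of $h^{-2}$. If $n-1\ge2$, this constant is nonzero by the first step, and we can repeat the argument with the same $h$. Starting from $v$, we find that $v-(N-1)\log h$ has level $1$. The real function $e^vh^{1-N}\omega$ is then holomorphic and therefore constant. We arrive at

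$$\partial\bar\partial v=\pm h^{-2},\qquad\omega=\text{const}\cdot h^{N-1}e^{-v}.\tag{4.4}$$

For the two forms of $h$ this gives

$$v=c|z|^2+\operatorname{Re}G\qquad\text{or}\qquad v=\kappa\log(r^2+|z-z_0|^2)+\operatorname{Re}G,$$

with $G$ entire. Strict superharmonicity of $\log\omega$ requires $c>0$ or $\kappa>N-1$ respectively. Let $f_0$ be the corresponding weight (2.5) or (2.6). It agrees with $f$ on diagonal matrices, and $\mathcal Sf$ is proportional to $\mathcal Sf_0$ by (4.4). Formula (3.3) shows that the factor is $1$. Together with Lemma 1 this gives the classification.

**Theorem 1.** *Let $N\ge2$ and let $f$ be a unitarily invariant matrix weight satisfying (4.1). Its eigenvalues are determinantal if and only if there is a weight $f_0$ of the form (2.5) or (2.6) such that $\mathcal Sf=\mathcal Sf_0$ and $f=f_0$ on normal matrices.*

Consider now a determinantal $f=e^{-s\operatorname{tr}V}$ with $V$ a confining polynomial. Then $\partial\bar\partial v$ is a polynomial, which excludes (2.6). So $V(z,\bar z)=c|z|^2+\operatorname{Re}G(z)$ with a polynomial $G$. If $\deg G>2$, the weight $\omega$ grows in a sector and cannot be normalized.

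This leaves terms of $V$ that vanish on normal matrices. They can be excluded by varying the overall coupling $s$, as is done in [1] for the partition functions $\mathcal Z_n(t)$. Put $q(Z,R)=\operatorname{tr}V(Z+R)-\operatorname{tr}V(Z)$. If the eigenvalues are determinantal for all $s$ in an open interval, then for these $s$

$$\int dR\;e^{-sq(Z,R)}=(\pi/cs)^m.\tag{4.5}$$

Fix $Z$. By uniqueness of Laplace transforms, the set $\{R:0\le q\le E\}$ has volume proportional to $E^m$. By (2.4) it lies in a ball of radius $O(\sqrt E)$. After division by $\sqrt E$, it has fixed volume and lies in a fixed ball. If $q$ had degree above two in $R$, its top homogeneous part would tend to zero uniformly on these rescaled sets as $E\to\infty$. This is impossible, since the zero set of a nonzero polynomial has measure zero.

So $q$ is at most quadratic in $R$. Invariance under diagonal unitary matrices gives $q=\sum_{i<j}q_{ij}(Z)|R_{ij}|^2$. By (4.5) the polynomials $q_{ij}$ are positive with product $c^m$, so each is constant. Conjugation by permutation matrices at $Z=0$ shows that they are equal. Thus $q=c\|R\|^2$, and we have proved:

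**Corollary.** *Let $V$ be a confining polynomial and fix $N\ge2$.*

*(i) If $e^{-s\operatorname{tr}V}$ has determinantal eigenvalues for one $s>0$, its eigenvalue density is that of a potential $cJJ^\dagger+\operatorname{Re}G(J)$ with $G$ a polynomial. If it is normalizable, it is the elliptic Ginibre law up to an affine map.*

*(ii) If the eigenvalues are determinantal for all $s$ in an open interval, then $\operatorname{tr}V=c\operatorname{tr}JJ^\dagger+\operatorname{Re}\operatorname{tr}G(J)$ for all $N\times N$ matrices $J$.*

For example, adding a positive multiple of $(JJ^\dagger)^k$ with $k\ge2$ to (2.1) destroys the determinantal structure for every $N\ge2$. So does a positive multiple of $[J,J^\dagger]^2$, the penalty term studied in [16]. In that case $f\le f_0$ and $f\ne f_0$, so $\mathcal Sf\ne\mathcal Sf_0$.

## 5 Construction of all smooth models

We now drop the single-trace assumption and show that the inequalities of Section 3 are the only obstruction. Let $F$ be a smooth real symmetric function with $\mathcal DF(Z_0)>0$ for every block decomposition and every block scalar $Z_0$. We construct a matrix weight with $\mathcal Sf=F$, first near a given spectrum.

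Let $e(J)\in\mathbb C^N$ be the vector of coefficients of the characteristic polynomial. Fix a value $e_0$, and let $O$ be the finite set of diagonal matrices with $e(Z)=e_0$. Let $\mathcal A$ be the ring of germs at $e_0$ of smooth real functions, with maximal ideal $\mathfrak m$. The germs along $O$ of smooth real symmetric functions form an $\mathcal A$-module $\mathcal M$ through the map $e$.

*Reduction to finite dimension.* Each $z_j$ is a root of the characteristic polynomial of $Z$. Near a point $Z'\in O$, the functions $(z_j-z'_j)^N$ and their conjugates therefore lie in the complexified ideal generated by $\mathfrak m$. So this ideal contains all germs that vanish to sufficiently high order.

Malgrange's preparation theorem [17] states that the ring of smooth germs at $Z'$ is a finitely generated $\mathcal A$-module whenever this ideal has finite codimension. Averaging over permutations shows that $\mathcal M$ is finitely generated as well. It also shows that the class $[H]$ of $H\in\mathcal M$ in the finite-dimensional space

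$$X=\mathcal M/\mathfrak m\mathcal M$$

depends only on a finite jet of $H$ along $O$. By Nakayama's lemma, any elements whose classes span $X$ generate $\mathcal M$.

*Every jet occurs.* For $f=e^{-\|J\|^2}\prod_k\operatorname{tr}(J^{a_k}J^{\dagger b_k})$ we have

$$\mathcal Sf=\pi^me^{-\|Z\|^2}\Big(\prod_k\sum_jz_j^{a_k}\bar z_j^{b_k}+\text{terms of lower degree}\Big).$$

The sums $\sum_jz_j^a\bar z_j^b$ generate the symmetric polynomials in the pairs $(z_j,\bar z_j)$. By induction on the degree, every such polynomial times $e^{-\|Z\|^2}$ is the transform of a Schwartz function. These functions realize every finite jet along $O$ of a symmetric function. Now take real parts and cut off. A dense subspace of a finite-dimensional space is the whole space, so every finite jet of an element of $\mathcal M$ is the jet of $\mathcal Sf$ for a real test function $f$.

*Positivity.* Let $\mathcal C\subset X$ be the convex cone of classes $[\mathcal Sf]$ of nonnegative test functions. We show that $[F]$ lies in its interior. By the supporting hyperplane theorem, it suffices to prove $\ell([F])>0$ for each nonzero linear form $\ell$ on $X$ that is nonnegative on $\mathcal C$.

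For such an $\ell$, the map $f\mapsto\ell([\mathcal Sf])$ is a nonzero positive distribution and hence a Radon measure $\mu$. This measure is invariant under conjugation by $GL(N,\mathbb C)$. It is supported on $\{J:e(J)=e_0\}$, which is a finite union of conjugacy classes.

Each of these classes carries one of the invariant measures (3.4). To find it, take for each eigenvalue $\zeta$ consecutive blocks $\zeta\mathbf 1_{n_1},\zeta\mathbf 1_{n_2},\dots$, where $n_k$ is the number of Jordan blocks for $\zeta$ of size at least $k$. For almost every $B$, the $n_k\times n_{k+1}$ blocks of $B$ that link them are injective. Then

$$\dim\ker(Z_0+B-\zeta)^k=n_1+\dots+n_k,$$

so $Z_0+B$ has the prescribed Jordan form.

An invariant Radon measure on a homogeneous space is unique up to a factor. Hence $\mu$ is a combination of the measures (3.4) with coefficients $c_i\ge0$, not all zero. Since every finite jet occurs, it follows that

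$$\ell([H])=\sum_ic_i\,\mathcal D_iH(Z_i),\qquad Z_i\in O,$$

for all $H\in\mathcal M$. For $H=F$ this is positive by assumption.

*The local solution.* Put $f_G=e^{-\|J\|^2}$. For small $\epsilon>0$ the point $x=[F-\epsilon\mathcal Sf_G]$ is still interior to $\mathcal C$. It is the average of the points $x\pm b_k\in\mathcal C$, where the $b_k$ form a basis of sufficiently short vectors. So there are finitely many test functions $f_k\ge0$ whose classes $[\mathcal Sf_k]$ span $X$ and add up to $x$.

The $\mathcal Sf_k$ generate $\mathcal M$, and $F-\epsilon\mathcal Sf_G-\sum_k\mathcal Sf_k$ lies in $\mathfrak m\mathcal M$. Thus, near $O$,

$$F=\epsilon\,\mathcal Sf_G+\sum_ka_k(e(Z))\,\mathcal Sf_k,\qquad a_k\in\mathcal A,\quad a_k(e_0)=1.\tag{5.1}$$

The map $e$ is proper on diagonal matrices. So there is a neighborhood of $e_0$ over which (5.1) holds and all $a_k$ are positive. Over this neighborhood, the function

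$$\epsilon f_G(J)+\sum_ka_k(e(J))f_k(J)$$

is smooth and positive, and its transform is $F$.

*Gluing.* Combine the local solutions with a locally finite partition of unity in the variable $e(J)$. These factors are smooth in $J$ and pass through $\mathcal S$. For bounded $Z$ only finitely many terms contribute, each Gaussian or compactly supported in $R$, so the sum is admissible. Averaging over $U(N)$ makes it invariant. With (3.4) and (3.5) we obtain:

**Theorem 2.** *A smooth real symmetric function $F$ equals $\mathcal Sf$ for some matrix weight $f$ if and only if $\mathcal DF(Z_0)>0$ for all block decompositions and all block scalar $Z_0$. The weight can be chosen unitarily invariant.*

*In particular, the $N$-particle Coulomb gas with a smooth weight $\omega>0$ is the eigenvalue density of a matrix weight if and only if*

$$(-1)^{n(n-1)/2}\det\big[\partial^i\bar\partial^j\omega(z)\big]_{i,j=0}^{n-1}>0\qquad\text{for all }z\in\mathbb C,\ n\le N.\tag{5.2}$$

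*By Lemma 1 these are all the determinantal eigenvalue densities of matrix weights.*

We add two remarks. Smoothness is essential: the function $e^{-\|R\|^2}\prod_j\omega(z_j)$ produces any Coulomb gas, but it is in general only continuous in $J$. Next, if $\omega$ depends only on $\operatorname{Im}z$, the determinants (5.2) are confluent forms of those that define Pólya frequency functions. In this sense (5.2) is a planar version of the condition in [11].

## 6 Mixed terms at weak and strong non-Hermiticity

We now apply the criterion to $\omega=e^{-Q}$ with $Q(z,\bar z)$ a real polynomial. Put $\sigma=\partial\bar\partial Q$ and $T_0=1$. The Desnanot–Jacobi identity gives

$$\rho_n:=-\partial\bar\partial\log T_n=\frac{T_{n+1}T_{n-1}}{T_n^2}.$$

As long as the logarithms are defined, the $\rho_n$ therefore obey the Toda equation

$$-\partial\bar\partial\log\rho_n=\rho_{n+1}-2\rho_n+\rho_{n-1},\qquad\rho_0=0,\quad\rho_1=\sigma.\tag{6.1}$$

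Condition (5.2) says that $\rho_1,\dots,\rho_{N-1}$ are positive on $\mathbb C$. We derive a necessary and a sufficient condition in terms of $\sigma$ alone.

*A necessary condition.* Suppose that (5.2) holds and $N\ge3$. For $1\le n\le N-2$ put $\theta_n=\rho_{n+1}/\rho_n$ and $\beta_n=\inf\theta_n\ge0$. Define $b_0=0$, $b_1=1$ and $b_{n+1}=\beta_nb_n$, so that $\rho_n\ge b_n\sigma$. We claim that

$$b_{n+2}-3b_{n+1}+3b_n-b_{n-1}\le0,\qquad1\le n\le N-3.\tag{6.2}$$

If $b_n=0$, the left side is $-b_{n-1}$ and the claim holds. Otherwise (6.1) gives

$$-\partial\bar\partial\log\theta_n=\rho_{n+2}-3\rho_{n+1}+3\rho_n-\rho_{n-1}\ge\rho_n\Big[(\beta_{n+1}-3)\theta_n+3-\frac{b_{n-1}}{b_n}\Big].$$

If (6.2) fails, the bracket is positive at $\theta_n=\beta_n$. Then there are $\beta>\beta_n$ and $\delta>0$ such that $-\partial\bar\partial\log\theta_n\ge\delta\sigma$ wherever $\theta_n<\beta$. The function

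$$u=\max\{0,\log(\beta/\theta_n)\}$$

is thus subharmonic and nonconstant.

Each $T_k$ with $k\le N$ is $e^{-kQ}$ times a positive polynomial, so $\theta_n$ is a ratio of positive polynomials. A positive polynomial is bounded below by a constant times a negative power of $1+|z|$ [18]. Hence $u\le C\log(2+|z|)$. The Laplacian of $u$ then has finite total mass, and

$$\int_{\{u>0\}}d^2z\;\sigma<\infty.$$

On the other hand, the mean of $u$ over $|z|=r$ is convex, nondecreasing and nonconstant in $\log r$. It therefore exceeds a positive multiple of $\log r$ for large $r$. Together with the upper bound, this shows that $u>0$ on a fixed fraction of every large circle. By compactness, the integral of a nonnegative trigonometric polynomial of bounded degree over such a fraction is at least a constant times its maximum. So the integral of $\sigma$ over $\{u>0\}$ diverges. This contradiction proves (6.2).

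By (6.2), all second differences of the $b_n$ are at most the first one, which is $\beta_1-2$. Hence

$$0\le b_{N-1}\le(N-1)+\tfrac12(N-1)(N-2)(\beta_1-2).$$

Since $\theta_1=2-\sigma^{-1}\partial\bar\partial\log\sigma$, we conclude that

$$\sigma>0\qquad\text{and}\qquad\partial\bar\partial\log\sigma\le\frac{2\sigma}{N-2}\qquad\text{on }\mathbb C.\tag{6.3}$$

*A sufficient condition.* Suppose instead that at every point

$$\sigma>0\qquad\text{and}\qquad|\partial^j\bar\partial^k\sigma|\le\sigma\,\Big(\frac{\sigma}{128N}\Big)^{(j+k)/2}\quad\text{for all }j,k\ge0.\tag{6.4}$$

Write $\rho_n=n\sigma(1-\eta_n)$. Then $\eta_1=0$, and summing (6.1) twice gives

$$\eta_n=\frac1{n\sigma}\sum_{k=1}^{n-1}(n-k)\,\partial\bar\partial\big[\log\sigma+\log(1-\eta_k)\big].\tag{6.5}$$

We use Cauchy's method of majorants at a point $z_0$. Put

$$\sigma_0=\sigma(z_0),\qquad L^2=128N/\sigma_0,\qquad\zeta=z-z_0,\qquad x=2(\zeta+\bar\zeta)/L.$$

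Write $A\ll B$ if each Taylor coefficient of $A$ in $\zeta,\bar\zeta$ is bounded in modulus by that of $B$. By (6.4), $\sigma/\sigma_0-1\ll x/(2-x)$. It follows that

$$\sigma_0/\sigma\ll(1-x)^{-1},\qquad\log(\sigma/\sigma_0)\ll-\log(1-x).$$

On functions of $x$, the operator $\sigma_0^{-1}\partial\bar\partial$ acts as $\mu\,\partial_x^2$ with $\mu=1/(32N)$.

Let $\Phi(t)$ be the power series solving $\Phi=9t\,[1-\log(1-\Phi)]$. Iteration from $\Phi=0$ shows that its coefficients are nonnegative and that $\Phi(t)\le\frac12$ for $0\le t\le0.032$, because $9\cdot0.032\,(1+\log2)<\frac12$. Write $-\log(1-\Phi)=\sum_{j\ge1}\psi_jt^j$. We claim that

$$\eta_n\ll\Phi(t_n),\qquad t_n=n\mu(1-x)^{-3},\qquad n\le N.\tag{6.6}$$

Assume this for all $k<n$. Since $k\mu\le1/32<0.032$, we have $|\eta_k(z_0)|\le\frac12$, and the logarithms in (6.5) can be expanded. This gives

$$\eta_n\ll\frac{\mu}{n}\sum_{k=1}^{n-1}(n-k)\Big[\frac1{(1-x)^3}+\sum_{j\ge1}\frac{3j(3j+1)\,\psi_j\,(k\mu)^j}{(1-x)^{3j+3}}\Big].$$

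By convexity, the second difference of $k^{j+2}/((j+1)(j+2))$ is at least $k^j$. Hence $\sum_{k=1}^{n-1}(n-k)k^j\le n^{j+2}/((j+1)(j+2))$, and

$$\eta_n\ll\frac{t_n}2+\sum_{j\ge1}\frac{3j(3j+1)}{(j+1)(j+2)}\,\psi_j\,t_n^{j+1}\ll9t_n\Big(1+\sum_{j\ge1}\psi_jt_n^j\Big)=\Phi(t_n).$$

This proves (6.6). As $z_0$ was arbitrary, $\rho_n\ge n\sigma/2>0$ on $\mathbb C$ for all $n\le N$. So (6.4) implies (5.2).

*Application.* Take $Q=N[V_\tau(z,\bar z)+W(z,\bar z)]$ with a real polynomial $W$. Then

$$\sigma=N(c+w),\qquad c=\frac1{1-\tau^2},\qquad w=\partial\bar\partial W.$$

Suppose the top homogeneous part of $w$ is positive for $z\ne0$. For large $c$ we have $c+w\ge c/2+\epsilon(1+|z|)^{\deg w}$, with $\epsilon>0$ independent of $c$. All derivatives of $w$ are then bounded by $K(c+w)$, where $K\ge1$ depends only on $W$. So (6.4) holds once also $c\ge256K^2$.

For $W=\lambda|z|^4$ with $\lambda\ge0$ we have

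$$|\partial\sigma|/\sigma\le\sqrt{\lambda/c},\qquad\partial\bar\partial\sigma/\sigma\le4\lambda/c,$$

and $\partial^2\sigma=\bar\partial^2\sigma=0$. Thus (6.4) holds if $\lambda/c^2\le1/512$. At $z=0$, condition (6.3) reads $\lambda/c^2\le N/(2N-4)$. We collect the results.

**Theorem 3.** *Call an $N$-particle Coulomb gas realizable if it is the eigenvalue density of an $N\times N$ matrix weight.*

*(i) For a weight $e^{-Q}$ with $Q$ a real polynomial, (6.4) is sufficient for realizability, and (6.3) is necessary when $N\ge3$.*

*(ii) Let $W$ be a real polynomial such that the top homogeneous part of $\partial\bar\partial W$ is positive for $z\ne0$. There is $\tau_0<1$, depending only on $W$, such that the gas with weight $e^{-N(V_\tau+W)}$ is realizable for all $N$ and all $\tau\in[\tau_0,1)$. In particular it is realizable at weak non-Hermiticity for all large $N$.*

*(iii) For $W=\lambda|z|^4$, this gas is realizable for every $N$ if $0\le\lambda(1-\tau^2)^2\le1/512$. It is not realizable if $N\ge3$ and $\lambda(1-\tau^2)^2>N/(2N-4)$.*

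Two consequences concern the model of [1] directly. First, take $W=\lambda|z|^{2d+2}$ with $\lambda>0$ in (ii). This removes the divergence of (2.1) and gives a smooth, positive, invariant probability density on all complex matrices, whose eigenvalues are exactly described by planar orthogonal polynomials. By Theorem 1, no such density has a single-trace action.

Second, suppose a fixed polynomial $Q$ is realizable for infinitely many $N$. Then $\log\sigma$ is superharmonic by (6.3), so $\sigma$ is constant by (4.2). The Gaussian plus harmonic class is thus singled out again, now without the single-trace assumption. Condition (6.3) is unchanged by rescaling $z$ and by adding harmonic terms to $Q$. So the same conclusion holds for polynomial potentials $q(N\operatorname{Im}z)+\operatorname{Re}G_N(z)$ with $q$ fixed. Up to a shift, the factor $\exp[-2(\operatorname{Im}\xi)^2/\alpha^2]$ of [1], with $\xi=Nz$, is the only profile of this form that is realizable for infinitely many $N$.

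## 7 Conclusions

We have determined the determinantal eigenvalue laws of complex matrices with smooth, positive, admissible densities. They are the Coulomb gases whose first $N$ Toda tau functions are positive. Single-trace actions produce only the Ginibre and spherical laws with harmonic terms. Among confining polynomial potentials, excluding mixed terms as in [1] therefore loses no determinantal law. More general actions do accommodate mixed terms in the eigenvalue potential near the Hermitian limit.

Several questions remain open. We have not decided whether part (ii) of the Corollary holds for a single value of the coupling. The large-$N$ realizability of the quartic gas is undecided for $1/512<\lambda(1-\tau^2)^2\le1/2$. The construction in Section 5 gives no explicit formula for the action. Finally, we have not treated densities that vanish on open sets, such as those of truncated unitary matrices, or the chiral, real and quaternion classes.
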